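# The Exact Price of Ellipsoidal Confidence Sequences, with Applications to Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio confidence sequence (CS) of Lee, Yun and Jun (2024) can be relaxed to an ellipsoid, which turns the optimistic step of a bandit algorithm into a closed-form bonus. Existing regret bounds suggest that this costs only factors polynomial in the parameter norm $S$. We show that for logistic bandits the cost is exponential in $S$, however the ellipsoid is chosen, and we find the exact exponent. Let $\kappa\asymp e^S$ be the worst-case inverse slope. In every fixed dimension $d\ge6$, the smallest transient regret attainable by optimism over an ellipsoidal CS is

$$\kappa^{\frac{d-2}{2d-2}+o(1)}.$$

The lower bound uses a fixed set of $d+1$ arms, on which likelihood ratio optimism has regret $O(d^2\log(ST))$. The upper bound follows from a sharp, one-sided, additive analogue of John's theorem. It gives an ellipsoidal CS that keeps the $\mathrm{poly}(S)$-free leading term and, in fixed dimension, lowers the known transient term from $\kappa$ to below $\sqrt\kappa$. For $2\le d\le5$, we show that the exponent lies strictly between $0$ and $1/2$.

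## 1 Introduction

An optimistic bandit algorithm maintains a confidence sequence for the unknown parameter and pulls the arm that looks best over the current set. For generalized linear models, Lee et al. (2024) give two such sequences. The first is a sublevel set of the negative log-likelihood, and leads to their algorithm `OFUGLB`. The second is a Hessian ellipsoid containing the first, and leads to `OFUGLB-e`. Ellipsoids also underlie the computationally efficient algorithms of Faury et al. (2022), Zhang and Sugiyama (2023), Zhang et al. (2025) and Kim et al. (2026).

For logistic bandits, both approaches have regret bounds of the form $d\sqrt{T/\kappa_\star}+d^2\kappa$, up to logarithms and powers of $S$. Yet in the main experiments of Lee et al. (2024), the likelihood ratio set performs better than its ellipsoid. Part of the explanation is classical: the Hessian at the maximum likelihood estimator (MLE) is unreliable when fitted probabilities are extreme (Hauck and Donner, 1977). But that is a defect of one particular ellipsoid. We ask whether *some* ellipsoid is as good as the likelihood ratio set, if its center, shape and radius may be arbitrary functions of the data. If none is, how good is the best one?

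**Contributions.** First, we prove that no ellipsoid comes close (Theorem 3.1). There are $d$ arms for which an ellipsoidal CS, having seen nothing but failures, needs about $\kappa^{(d-2)/(2d-2)}$ pulls to certify that all $d$ means are at most $1/2$. Until then, its optimistic policy has linear regret. On the same instance, `OFUGLB` has logarithmic regret with no dependence on $\kappa$.

Second, we show that this exponent is attainable for $d\ge6$ (Theorem 4.2). The main technical step is a theorem in convex geometry (Theorem 4.1). It encloses any convex set in a quadric whose support function overshoots by the least possible worst-case amount, in the directions where rewards are rare.

## 2 Problem Setting

Let $\mu(z)=(1+e^{-z})^{-1}$. At time $t$, the learner sees an arm-set $\mathcal X_t$, pulls $x_t\in\mathcal X_t$, and receives $r_t\sim\mathrm{Bernoulli}(\mu(\langle x_t,\theta_\star\rangle))$. We write $\mathcal B^d(R)$ for the Euclidean ball of radius $R$.

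**Assumption 1.** $\theta_\star\in\Theta:=\mathcal B^d(S)$, where $d\ge2$ and $S\ge1$ is known.

**Assumption 2.** Each $\mathcal X_t\subseteq\mathcal B^d(1)$ is nonempty and compact, and may be chosen adversarially.

With $x_{t,\star}$ an optimal arm, define

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big\{\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\big\},\qquad \frac{T}{\kappa_\star}=\sum_{t=1}^T\dot\mu(\langle x_{t,\star},\theta_\star\rangle).$$

Let $\kappa=1/\dot\mu(S)\in[e^S,4e^S]$. The symbol $\lesssim$ hides absolute constants. We will use the elementary bounds

$$\mu(z)\le e^{\min\{0,z\}},\qquad \dot\mu(z)\ge\tfrac14e^{-|z|},\qquad \dot\mu(z')\le e^{|z-z'|}\dot\mu(z).\tag{1}$$

A **CS at level $\delta$** outputs a set before each round, possibly at random. For every $\theta_\star\in\Theta$ and every sampling rule, all the sets up to time $T$ must contain $\theta_\star$ with probability at least $1-\delta$.

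Let $h_K(x)=\sup_{\theta\in K}\langle x,\theta\rangle$ denote the support function. The **optimistic policy** of a CS $(\mathcal E_t)$ pulls an arm maximizing $h_{\mathcal E_t}$.

**Definition 2.1.** A CS is **ellipsoidal** if each of its sets has the form $\{\theta\in\mathbb R^d:q_t(\theta)\le0\}$ or $\{\theta\in\Theta:q_t(\theta)\le0\}$, for a convex quadratic polynomial $q_t$.

There is no restriction on how $q_t$ is computed.

Our benchmark is the likelihood ratio CS. Let $\mathcal L_t$ be the negative log-likelihood of the first $t-1$ observations, and put

$$\mathcal C_t=\Big\{\theta\in\Theta:\mathcal L_t(\theta)-\min_\Theta\mathcal L_t\le\beta_t^2\Big\},\qquad\beta_t^2=\log\frac1\delta+d\log(eSt).$$

Theorem 3.1 of Lee et al. (2024) states that if $\mathcal L_t$ is $L_t$-Lipschitz, then the radius $\log(1/\delta)+d\log(e\vee 2eSL_t/d)$ gives coverage at all times with probability at least $1-\delta$. Here $L_t\le t$, so $(\mathcal C_t)$ is a CS at level $\delta$. Its optimistic policy is `OFUGLB`.

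Our results involve the following two exponents, which coincide for $d\ge6$.

| | $d=2$ | $d=3,4,5$ | $d\ge6$ |
|---|---|---|---|
| Lower exponent $c_d$ | $1/9$ | $\frac{d-2}{2d-2}$ | $\frac{d-2}{2d-2}$ |
| Upper exponent $\bar c_d$ | $2-\sqrt3$ | $\frac{d-1}{2d}$ | $\frac{d-2}{2d-2}$ |

## 3 A Lower Bound for Every Ellipsoidal Confidence Sequence

Our first main result separates the two kinds of CS on a single instance.

> **Theorem 3.1 (Exponential Separation).** Suppose that $e^{c_dS}\ge40$ and $\delta\le1/(4d+4)$. There are unit vectors $a_1,\dots,a_d$ and $\theta_\star\in\Theta$, with $\mu(\langle a_i,\theta_\star\rangle)\le1/5$ for all $i$, such that the following hold on the fixed arm-set $\{0,a_1,\dots,a_d\}$.
>
> **(i)** Let $T\le e^{c_dS}/40$. For every ellipsoidal CS $(\mathcal E_t)$ at level $\delta$ and every sampling rule, with probability at least $1/2$,
> $$\max_i h_{\mathcal E_t}(a_i)>0\quad\text{for all }t\le T.$$
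> In particular, the optimistic policy has $\mathrm{Reg}(T)\ge3T/10$ with probability at least $1/2$.
>
> **(ii)** With probability at least $1-\delta$, `OFUGLB` has $\mathrm{Reg}(T)\le21d\beta_T^2$ for all $T\ge1$.

**Remark 1 (Generality).** The CS in (i) may know the arm-set and the horizon in advance. Since the sampling rule is arbitrary, (i) also applies to best-arm identification rules that stop when an ellipsoidal CS certifies an arm as optimal. Larger $\delta$ can be handled by restricting to a subspace. For example, $\delta=0.05$ gives the exponent $c_4=1/3$ for every $d\ge4$.

**Comparisons to Prior Works.** Dong et al. (2019) and Jun et al. (2021) construct logistic instances with long initial phases. Bakhtiari et al. (2025) prove an eluder dimension lower bound that is exponential in $\min\{S,d\}$. These constructions use many arms in a growing dimension, and they do not distinguish between shapes of confidence sets. Theorem 3.1 holds in fixed dimension, on an instance that is statistically easy.

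Part (ii) is a simple case of a phenomenon found by Abeille et al. (2021): likelihood-based optimism can avoid $\kappa$ when few arms are detrimental. Part (i) shows that no ellipsoidal CS has this property.

### 3.1 Proof of Theorem 3.1 – Moment Matching

The expectation of a quadratic depends on only two moments. An ellipsoid containing one configuration of points must therefore meet any other configuration with the same mean and no larger covariance.

**Lemma 3.1.** There are unit vectors $a_1,\dots,a_d$ with negative first coordinates, a set $U\subset\mathcal B^d(1)$ with $|U|\le d+1$, and points $y_1,\dots,y_d\in\mathcal B^d(1)$ such that:

1. $\langle a_i,u\rangle\le-c_d$ and $\langle a_i,y_i\rangle=0$ for all $i$ and all $u\in U$;
2. every convex quadratic that is nonpositive on $U$ is nonpositive at some $y_i$.

*Proof.* For $d\ge3$, take unit vectors $v_1,\dots,v_d\in\mathbb R^{d-1}$ with $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/(d-1)$ for $i\ne j$. Set

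$$a_i=\frac{(-1,v_i)}{\sqrt2},\qquad U=\Big\{\frac{(1,-v_j)}{\sqrt2}:j\le d\Big\},\qquad y_i=\frac{(1,v_i)}{\sqrt2},$$

and let $\nu$ be uniform on $U$.

For $d=2$, set $a_{1,2}=(-\sqrt5,\pm2)/3$ and $y_{1,2}=(2\sqrt5/15,\pm1/3)$. Let $\nu$ put mass $1/8$ on each of $(\sqrt5,\pm2)/3$ and mass $3/4$ on $(\sqrt5/15,0)$, and let $U$ be its support.

In both cases, $\langle a_i,u\rangle\in\{-c_d,-1\}$ and $\langle a_i,y_i\rangle=0$.

The uniform law $\pi$ on the $y_i$ has the same mean as $\nu$. For $d\ge3$, it also has the same covariance. For $d=2$, both covariances are diagonal with second entry $1/9$, and the first entry for $\pi$ is zero. Hence $\mathbb E_\pi q\le\mathbb E_\nu q$ for every convex quadratic $q$, which gives the second claim. ∎

We also need the following property of the likelihood ratio set.

**Lemma 3.2.** Let $\theta,\theta'\in\mathcal C_t$. Suppose that $\dot\mu(\langle x_s,\cdot\rangle)\ge m_s$ on the segment $[\theta,\theta']$, for each $s<t$. Then

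$$\sum_{s<t}m_s\langle x_s,\theta-\theta'\rangle^2\le8\beta_t^2.$$

*Proof.* Call the sum $M$. The function $g(u)=\mathcal L_t(\theta+u(\theta'-\theta))$ satisfies $g''\ge M$ on $[0,1]$. Therefore $M/8\le\frac12(g(0)+g(1))-g(\frac12)\le\beta_t^2$. ∎

*Proof of (i).* The affine map $\psi(u)=(S-1)u-e_1$ sends $\mathcal B^d(1)$ into $\Theta$. By Lemma 3.1,

$$\langle a_i,\psi(y_i)\rangle>0,\qquad\langle a_i,\theta\rangle\le2-c_dS\quad\text{for }\theta\in\psi(U).$$

Let $\theta_\star$ be any point of $\psi(U)$. Each $a_i$ then has mean at most $e^2/40<1/5$.

Let $\mathbb Q$ be the law of the $T$-round interaction, including all internal randomness, when every $a_i$ always returns $0$ and the arm $0$ returns a fair coin. For $\theta\in\psi(U)$ and any event $A$,

$$\mathbb P_\theta(A)\ge\mathbb E_{\mathbb Q}\Big[\mathbf 1_A\prod_{t:x_t\ne0}\big(1-\mu(\langle x_t,\theta\rangle)\big)\Big]\ge(1-Te^{2-c_dS})\,\mathbb Q(A)\ge\tfrac45\mathbb Q(A).\tag{2}$$

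By (2) and validity of the CS, each $\theta\in\psi(U)$ is ever excluded with $\mathbb Q$-probability at most $5\delta/4$. So the event that $\psi(U)\subseteq\mathcal E_t$ for all $t\le T$ has $\mathbb Q$-probability at least $11/16$. By (2) again, it has $\mathbb P_{\theta_\star}$-probability at least $11/20$.

On this event, Lemma 3.1 applied to $q_t\circ\psi$ shows that each $\mathcal E_t$ contains some $\psi(y_i)$. Hence $h_{\mathcal E_t}(a_i)>0=h_{\mathcal E_t}(0)$. The optimistic policy never pulls the arm $0$, and loses at least $\frac12-\frac15$ in every round. ∎

*Proof of (ii).* Assume that $\theta_\star\in\mathcal C_t$ for all $t$. Suppose that $a_i$ is pulled at time $t$, after $k$ earlier pulls. Then $h_{\mathcal C_t}(a_i)\ge0$, while $\langle a_i,\theta_\star\rangle<-1$. By convexity, $\mathcal C_t$ contains points at which $\langle a_i,\cdot\rangle$ equals $0$ and $-1$.

Lemma 3.2 gives $k\le8\beta_t^2/\dot\mu(1)\le41\beta_t^2$. Each $a_i$ is thus pulled at most $42\beta_T^2$ times, at a cost of at most $1/2$ per pull. ∎

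### 3.2 Intuitions Behind the Proof of Theorem 3.1

After $T$ failures, the data only show that an arm's logit is below about $-\log T$. The plausible parameters form roughly a polyhedron, and an enclosing ellipsoid must bulge through its facets. The bulge is proportional to $S$, while the facets recede only like $\log T$. The bulge therefore matters for exponentially long.

For $d\ge3$, write $c_d=\frac12\big(1-\frac1{d-1}\big)$. The second factor is the relative gap between the circumradius and the inradius of a regular $(d-1)$-simplex, the extremal body in John's theorem (John, 1948). The factor $\frac12$ appears because the arms and parameters spend half of their squared norm on the common direction that makes rewards rare.

## 4 `OFUGLB-slab`: Optimism over an Optimal Ellipsoid

Let $K$ be the current likelihood-based set, and consider an arm $x$ with $h_K(x)<0$. If an enclosing set $\mathcal E$ replaces $K$, the optimistic mean of $x$ grows by a factor of about $\exp(\min\{0,h_{\mathcal E}(x)\}-h_K(x))$. The next theorem controls this quantity, after rescaling by $S$.

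> **Theorem 4.1 (One-Sided Additive John Theorem).** Let $K\subseteq\mathcal B^d(1)$ be nonempty, compact and convex, and let $\varepsilon\in(0,1]$. There is a convex quadratic $q\ge-1$, nonpositive on $K$, such that
> $$\min\{0,\langle x,y\rangle\}\le h_K(x)+\bar c_d+2\varepsilon$$
> for all $x\in\mathcal B^d(1)$ and all $y\in\mathbb R^d$ with $q(y)<\varepsilon^2$.

For $d\ge6$, the constant $\bar c_d$ cannot be lowered, by Lemma 3.1 with $K=\mathrm{conv}(U)$.

Our algorithm adds $q$, which controls the transient term, to a local quadratic form, which controls the leading term.

**Algorithm 1 (`OFUGLB-slab`).** Fix $\varepsilon\in(0,1]$ and set $G_1=S^{-2}I$. For $t=1,2,\dots$:

1. Let $K_t=\bigcap_{s\le t}\mathcal C_s$, and let $\bar\theta_t$ be its point of least norm.
2. Obtain $q_t$ by applying Theorem 4.1 to $K_t/S$, and output the ellipsoid
$$\mathcal E_t=\Big\{\theta\in\mathbb R^d:\frac2{\varepsilon^2}\,q_t(\theta/S)+\frac{\|\theta-\bar\theta_t\|_{G_t}^2}{12\beta_t^2}\le1\Big\}.$$
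3. Pull $x_t\in\arg\max_{x\in\mathcal X_t}h_{\mathcal E_t}(x)$ and observe $r_t$.
4. Set $v_t=\min_{\theta\in K_t}\dot\mu(\langle x_t,\theta\rangle)$ and $G_{t+1}=G_t+v_tx_tx_t^\top$.

If $K_t$ is ever empty, the algorithm outputs $\Theta$ from then on.

Let $N$ be the least number of sets of diameter at most $1/S$ that cover $\bigcup_{t\le T}\mathcal X_t$. It is at most the number of distinct arms, and at most $(5S)^d$.

> **Theorem 4.2 (Regret of `OFUGLB-slab`).** The sets $\mathcal E_t$ form an ellipsoidal CS at level $\delta$. With probability at least $1-\delta$, for all $T\ge1$,
> $$\mathrm{Reg}(T)\lesssim\underbrace{\frac{\beta_T^2}{\varepsilon}\sqrt{\frac T{\kappa_\star}}}_{\text{leading term}}+\underbrace{\frac{\beta_T^4}{\varepsilon^2}\min\big\{\kappa,\;N\kappa^{\bar c_d+2\varepsilon}\big\}}_{\text{transient term}}.$$

For constant $\varepsilon$, the leading term is $\widetilde O(d\sqrt{T/\kappa_\star})$, with no power of $S$.

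### 4.1 Proof of Theorem 4.1 – Averaging Slabs

The set $K$ lies in the unit ball and in every slab $\{y:-1\le\langle x,y\rangle\le h_K(x)\}$ with $\|x\|\le1$. Each of these is defined by one quadratic inequality, and we take $q$ to be an average of them.

This way of representing ellipsoids comes from the ellipsoid method (Burrell and Todd, 1985). Nesting an ellipsoid between two convex sets is also known to be a convex problem; see Gouveia et al. (2015) for the planar case. The new ingredient is the following inequality, proved in Appendix A.

**Lemma 4.1.** Let $c>0$. Let $(X,Y,H)$ be a finitely supported random element of $\mathcal B^d(1)\times\mathbb R^d\times[-1,-c]$ with $\langle X,Y\rangle\ge H+c$. Suppose that $\mathbb E\|Y\|^2\le1$, and that

$$\mathbb E\big[(\langle x,Y\rangle-h)(\langle x,Y\rangle+1)\big]\le0$$

for every fixed $(x,h)$ in the support of $(X,H)$. Then $c\le\bar c_d$.

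To prove the theorem, put $c=\bar c_d+2\varepsilon$ and

$$A=\{x\in\mathcal B^d(1):h_K(x)\le-c\},\qquad\mathcal Y=\{y:\langle x,y\rangle\ge h_K(x)+c\text{ for some }x\in A\}.$$

Every $y\notin\mathcal Y$ satisfies the required inequality for all $x\in\mathcal B^d(1)$.

Let $\mathcal Q$ be the convex hull of the polynomials

$$\|y\|^2-1\qquad\text{and}\qquad(\langle x,y\rangle-h_K(x))(\langle x,y\rangle+1),\quad x\in A.$$

This set is compact. Its members are convex, at least $-1$ everywhere, and nonpositive on $K$. It therefore suffices to find $q\in\mathcal Q$ with $q\ge\varepsilon^2$ on $\mathcal Y$.

Suppose that there is none. By compactness, there is none for some finite subset of $\mathcal Y$. The minimax theorem then gives a random point $Y_0$ of that subset with $\mathbb Eq(Y_0)<\varepsilon^2$ for all $q\in\mathcal Q$. Let $X\in A$ witness that $Y_0\in\mathcal Y$, and define

$$Y=\frac{Y_0}{1+\varepsilon},\qquad H=\frac{h_K(X)+\varepsilon}{1+\varepsilon},\qquad c'=\frac{c-\varepsilon}{1+\varepsilon}.$$

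Then $H\in[-1,-c']$, $\langle X,Y\rangle\ge H+c'$ and $\mathbb E\|Y\|^2\le1$. The last hypothesis of Lemma 4.1 follows from the identity

$$(z-h-\varepsilon)(z+1+\varepsilon)=(z-h)(z+1)-\varepsilon(1+h)-\varepsilon^2,$$

used with $z=\langle x,Y_0\rangle$ and $h=h_K(x)\ge-1$. The lemma gives $c'\le\bar c_d$. But $c'=(\bar c_d+\varepsilon)/(1+\varepsilon)>\bar c_d$, a contradiction. ∎

### 4.2 Proof Sketch of Theorem 4.2 – Regret Analysis

On rounds where $\mathcal E_t$ is narrow along $x_t$, the slope of $\mu$ is nearly constant, and the elliptical potential lemma gives the leading term. Here we follow Faury et al. (2020) and Lee et al. (2024) in weighting the design matrix by worst-case slopes.

On the remaining rounds, Theorem 4.1 bounds the regret by $4\kappa^{\bar c_d+2\varepsilon}$ times the largest slope that $K_t$ allows at $x_t$. Lemma 3.2 shows that these slopes have a small sum. The full proof is in Appendix B.

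### 4.3 Instantiations and Discussions

Fix $d$. Call $\alpha\ge0$ *attainable* if there is a constant $C$ with the following property. For all $S$, $T$ and $\delta$, some ellipsoidal CS at level $\delta$ has an optimistic policy that satisfies, on every instance and with probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le C\beta_T^2\sqrt{T/\kappa_\star}+C\beta_T^4\kappa^\alpha.$$

Let $\alpha_d$ be the infimum of the attainable exponents.

> **Corollary 4.3 (The Price of Ellipsoids).** For every $d\ge2$, $c_d\le\alpha_d\le\bar c_d$. In particular,
> $$\alpha_d=\frac{d-2}{2d-2}\qquad\text{for all }d\ge6.$$

*Proof.* For the upper bound, apply Theorem 4.2 with $\varepsilon$ arbitrarily small, and use $N\le(5S)^d=O_{d,\varepsilon}(\kappa^\varepsilon)$.

For the lower bound, apply Theorem 3.1 with $\delta=1/(4d+4)$ and $T=\lfloor e^{c_dS}/40\rfloor$. An attainable $\alpha$ must satisfy $3T/10\le O(S)\sqrt T+O(S^2)\kappa^\alpha$. Letting $S\to\infty$ gives $\alpha\ge c_d$. ∎

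The same proof shows that allowing $\mathrm{poly}(S)$ factors in both terms would not change these bounds.

**Table 1.** Exponent of $\kappa$ in the transient term of optimism, for fixed $d\ge6$.

| Confidence sequence | Exponent | Source |
|---|---|---|
| Hessian ellipsoid (`OFUGLB-e`) | at least $1$ | Appendix C |
| One-pass ellipsoids | at most $1$ | Zhang et al. (2025); Kim et al. (2026) |
| Best possible ellipsoid | exactly $\frac{d-2}{2d-2}$ | Corollary 4.3 |
| Likelihood ratio sets $K_t$ | $0$ | Appendix C |

**Computation.** Suppose that the arms come from a known finite pool. The set $A$ in Section 4.1 may then be restricted to that pool, because Appendix B uses Theorem 4.1 only at pulled arms. Finding $q_t$ becomes a semidefinite feasibility problem. The algorithm still stores all the data, and we do not claim that it is faster than `OFUGLB`.

## 5 Conclusion

For logistic bandits, an ellipsoidal confidence sequence costs a power of $\kappa$, even with unlimited computation and only $d+1$ arms. The optimal power is $(d-2)/(2d-2)$ for every $d\ge6$.

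We have not determined the exponent for $2\le d\le5$. Some restriction on $d$ is necessary, since the formula would give $0$ at $d=2$, whereas $\alpha_2\ge1/9$. It also remains open whether the factor $N$ in Theorem 4.2 can be made polynomial in $d$ and $S$, and whether a one-pass update can attain the optimal exponent.

## A Proof of Lemma 4.1 – The Moment Inequality

Let $m=\mathbb EY$, $\Sigma=\mathrm{Cov}(Y)$ and $\bar x=\mathbb EX$. Define

$$s=H-\langle X,m\rangle,\qquad p=c+\mathbb Es,\qquad v=\mathbb E[X^\top\Sigma X].$$

We bound $v$ from above using the slabs, and from below using the correlation between $X$ and $Y$.

**Upper Bound on $v$.** The slab hypothesis reads

$$X^\top\Sigma X\le s\,(1+\langle X,m\rangle),$$

which has the form of the Bhatia–Davis (2000) inequality. The two factors on the right have a nonnegative product and a nonnegative sum $1+H$. Both are therefore nonnegative, and $p\ge c>0$.

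Moreover, $1+\langle X,m\rangle=1+H-s\le1-c-s$. Jensen's inequality gives

$$v\le\mathbb E[s(1-c-s)]\le(p-c)(1-p).\tag{3}$$

**The Norm Constraints.** Put $\xi=\|\bar x\|$, $\zeta=\|m\|$ and $\tau=\mathbb E\langle X-\bar x,Y-m\rangle$. The hypotheses give $c+s\le-\langle X,m\rangle$ and $c+s\le\langle X,Y-m\rangle$. Taking expectations,

$$p\le\xi\zeta,\qquad p\le\tau.$$

Let $\eta=1-2p$ and $D=\big(\mathbb E\|(X-\bar x)-(Y-m)\|^2\big)^{1/2}$. Then

$$D^2\le(1-\xi^2)+(1-\zeta^2)-2\tau\le2\eta-(\zeta-\xi)^2.\tag{4}$$

In particular, $\eta\ge0$ and $p\le1/2$.

**Lower Bound on $v$.** Let $(x_j,y_j)$ be the atoms of $(X,Y)$, with masses $\pi_j$. Let $P$ and $Q$ be the matrices with columns $\sqrt{\pi_j}(y_j-m)$ and $\sqrt{\pi_j}(x_j-\bar x)$, padded with zeros to have at least $d$ columns. Then

$$\Sigma=PP^\top,\qquad\tau=\mathrm{tr}(Q^\top P),\qquad D=\|P-Q\|_F.$$

Take an orthonormal basis $w_1,w_2,\dots$ of right singular vectors of $P$, in decreasing order of singular value. Thus $Pw_i=0$ for $i>d$, and $\sigma:=\|Pw_d\|$ satisfies $\sigma^2=\lambda_{\min}(\Sigma)$. With $f_i=\langle Qw_i,Pw_i\rangle$, we have

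$$\sum_{i=1}^df_i=\tau\ge p,\qquad f_d\le\sigma(\sigma+D),\qquad v=\|Q^\top P\|_F^2+\bar x^\top\Sigma\bar x\ge\sum_{i=1}^df_i^2+\xi^2\sigma^2.\tag{5}$$

**The Case $d\le5$.** In every dimension, (5) and the Cauchy–Schwarz inequality give $v\ge p^2/d$. By (3),

$$c\le p-\frac{p^2}{d(1-p)}.$$

For $d\ge3$, the right side has derivative at least $1-3/d\ge0$ on $[0,\frac12]$. It is thus at most its value at $p=\frac12$, which is $(d-1)/(2d)$. For $d=2$, it equals $2-\frac32(1-p)-\frac1{2(1-p)}\le2-\sqrt3$.

**The Case $d\ge6$.** We use the term $\xi^2\sigma^2$ in (5) to remove one dimension. Let $n=d-1\ge5$, and suppose for contradiction that $c>(n-1)/(2n)$. Then (3) gives

$$4nv<(1-n\eta)(1+\eta)\le1-4\eta.\tag{6}$$

Combining the first inequality with $4v\ge(1-\eta)^2/(n+1)$ yields

$$(n^2-2n-1)\eta+(n^2+2n)\eta^2<1.$$

Hence $14\eta+35\eta^2<1$. It follows that $\eta<1/16$ and $p>15/32$.

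We claim that

$$5\xi^2>1\qquad\text{and}\qquad D^2\le2\eta(5\xi^2-1).\tag{7}$$

If $\xi^2\ge2/5$, this follows directly from (4). Otherwise, write $\xi^2=2/5-u$ with $u>0$. Since $\zeta-\xi\ge(p-\xi^2)/\xi>0$,

$$(\zeta-\xi)^2\ge\frac52\Big(\frac{11}{160}+u\Big)^2\ge\frac{11}{16}u>10\eta u.$$

Now (4) gives $0\le D^2<2\eta(1-5u)=2\eta(5\xi^2-1)$, which proves both parts of (7).

By (5), $\sum_{i\le n}f_i\ge p-\sigma(\sigma+D)$. As $p\le1/2$, this implies $(\sum_{i\le n}f_i)^2\ge p^2-\sigma(\sigma+D)$. Applying Cauchy–Schwarz to these $n$ terms, and then (7),

$$nv\ge p^2+(5\xi^2-1)\sigma^2-\sigma D\ge p^2-\frac{D^2}{4(5\xi^2-1)}\ge p^2-\frac\eta2.$$

Therefore $4nv\ge(1-\eta)^2-2\eta\ge1-4\eta$, contradicting (6). ∎

## B Proof of Theorem 4.2 – Regret Bound of `OFUGLB-slab`

Work on the event that $\theta_\star\in K_t$ for all $t$, which has probability at least $1-\delta$. Write $c=\bar c_d+2\varepsilon$ and $\beta=\beta_T$.

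**Validity.** A segment in $K_t$ lies in every earlier $K_s$. Lemma 3.2 with $m_s=v_s$ therefore gives

$$\|\theta-\bar\theta_t\|_{G_t}^2\le4+8\beta_t^2\le12\beta_t^2\qquad\text{for all }\theta\in K_t.$$

Since $q_t(\theta/S)\le0$ on $K_t$, we obtain $K_t\subseteq\mathcal E_t$. This argument holds under any sampling rule, so $(\mathcal E_t)$ is a CS at level $\delta$.

**Two Properties of $\mathcal E_t$.** Let $\theta\in\mathcal E_t$. Since $q_t\ge-1$,

$$\|\theta-\bar\theta_t\|_{G_t}\le6\beta_t/\varepsilon.\tag{8}$$

Also, $q_t(\theta/S)\le\varepsilon^2/2$. Theorem 4.1 thus gives

$$\min\{0,h_{\mathcal E_t}(x_t)\}\le h_{K_t}(x_t)+cS.\tag{9}$$

**Regret Decomposition.** Let $I_t\subseteq J_t$ be the images of $K_t\subseteq\mathcal E_t$ under $\langle x_t,\cdot\rangle$. By (8), the interval $J_t$ has length at most

$$W_t:=\frac{12\beta}\varepsilon\|x_t\|_{G_t^{-1}}.$$

Put $z_t=\langle x_t,\theta_\star\rangle\in I_t$ and $z_t^\star=\langle x_{t,\star},\theta_\star\rangle$, and let $\Delta_t=\mu(z_t^\star)-\mu(z_t)$. Optimism gives $z_t\le z_t^\star\le\max J_t$, so $z_t^\star\in J_t$.

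Let $\phi_t=\min\{1,v_t\|x_t\|^2_{G_t^{-1}}\}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11), applied to the vectors $\sqrt{v_t}\,x_t$ of norm at most $1/2$, states that

$$\sum_{t\le T}\phi_t\le2d\log\Big(1+\frac{S^2T}{4d}\Big)\le4\beta^2.\tag{10}$$

Call round $t$ *narrow* if $W_t\le1$, and *wide* otherwise.

**Bounding the Narrow Rounds.** Here $\phi_t=v_t\|x_t\|^2_{G_t^{-1}}$. By (1), $\dot\mu$ varies by a factor of at most $e$ on $J_t$. Thus

$$\Delta_t\le eW_t\sqrt{v_t\,\dot\mu(z_t^\star)}=\frac{12e\beta}\varepsilon\sqrt{\phi_t\,\dot\mu(z_t^\star)}.$$

By Cauchy–Schwarz and (10), these rounds contribute at most $(24e\beta^2/\varepsilon)\sqrt{T/\kappa_\star}$.

**Bounding the Wide Rounds.** Here $\phi_t\ge v_t\varepsilon^2/(144\beta^2)$, so

$$\sum_{t\text{ wide}}v_t\le576\beta^4/\varepsilon^2.\tag{11}$$

Since $\Delta_t\le1\le\kappa v_t$, this proves the first branch of the minimum.

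For the second branch, let $V_t=\max_{I_t}\dot\mu$. We claim that

$$\Delta_t\le4e^{cS}V_t.\tag{12}$$

If $\max I_t<0$, then (1) and (9) give

$$\Delta_t\le\mu(\max J_t)\le e^{cS}e^{\max I_t}\le4e^{cS}V_t.$$

Otherwise, $\max\{0,z_t\}\in I_t$, and $\Delta_t\le1-\mu(z_t)\le e^{-\max\{0,z_t\}}\le4V_t$. This proves (12).

It remains to sum $V_t$ over the wide rounds. If $I_t$ has length at most $3$, then $V_t\le e^3v_t$, and (11) applies.

For the other rounds, partition the arms into $N$ cells of diameter at most $1/S$. Suppose that $t$ is the $j$-th round whose pulled arm lies in its cell. Choose a subinterval of $I_t$ of length $3$ that contains the maximizer of $\dot\mu$ on $I_t$. Choose $\theta,\theta'\in K_t$ that map to its endpoints.

For each of the $j-1$ earlier rounds $s$ in the cell, $|\langle x_s-x_t,\cdot\rangle|\le1$ on $\Theta$. Hence

$$|\langle x_s,\theta-\theta'\rangle|\ge1,\qquad\dot\mu(\langle x_s,\cdot\rangle)\ge e^{-4}V_t\quad\text{on }[\theta,\theta'].$$

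Lemma 3.2, with $m_s=0$ for all other rounds, gives $(j-1)V_t\le8e^4\beta^2$. As $V_t\le1/4$, we get $V_t\lesssim\beta^2/j$. Summing over $j$ and over the cells, these rounds contribute $O(N\beta^2\log(eT))$ to $\sum V_t$.

**Wrapping Up.** Since $\log(eT)\le\beta^2$, we have $\sum_{t\text{ wide}}V_t\lesssim N\beta^4/\varepsilon^2$. Together with (12) and $e^{cS}\le\kappa^c$, this proves the second branch. ∎

## C Missing Proofs from Table 1

**Likelihood Ratio Sets.** The choice $\mathcal E_t=K_t$ satisfies (8) with $\varepsilon=1$ and (9) with $c=0$. The argument of Appendix B then bounds the regret of its optimistic policy by

$$O\big(\beta_T^2\sqrt{T/\kappa_\star}+N\beta_T^4\big).$$

In fixed dimension, $N$ is polynomial in $S$, so the exponent is $0$.

**The Hessian Ellipsoid.** For the logistic model, Theorem 3.2 of Lee et al. (2024) uses the ellipsoid

$$\|\theta-\widehat\theta_t\|^2_{\nabla^2\mathcal L_t(\widehat\theta_t)+\lambda I}\le2(1+S)(4S^2\lambda+\beta_t^2),$$

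where $\widehat\theta_t$ is the MLE constrained to $\Theta$. We allow any $\lambda>0$ and any radius $\beta_t^2\ge1$.

Take the arms $\{0,e_1\}$ and $\theta_\star=-Se_1$. Suppose that $e_1$ has been pulled $k\le e^S/S$ times, always with reward $0$. If $k\ge1$, then $\widehat\theta_t=-Se_1$ and the Hessian is $k\dot\mu(S)e_1e_1^\top\preceq S^{-1}e_1e_1^\top$. If $k=0$, the Hessian vanishes. In both cases, the index of $e_1$ is at least

$$-S+\sqrt{\frac{2(1+S)(4S^2\lambda+1)}{S^{-1}+\lambda}}>0.$$

So $e_1$ is pulled again. With probability at least $1-1/S$, its first $\lfloor e^S/S\rfloor$ rewards are all zero. The regret is then linear up to a horizon of order $\kappa/S$, so the exponent is at least $1$. ∎
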